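\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\title{Dictionary LASSO: A Short Proof of the Error Bound by Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal $\theta^*$ is observed through $c=\Phi\theta^*+\epsilon$, and $D\theta^*$ is sparse for a known matrix $D$ of arbitrary shape and rank. The dictionary LASSO estimates $\theta^*$ by solving
$$\min_\theta~\tfrac12\|\Phi\theta-c\|^2+\lambda\|D\theta\|_1.$$
Liu, Yuan, and Ye bounded its error through seven lemmas built around a decomposition into sorted blocks. We prove their theorem, with its exact constants, from the usual basic inequality and the formula for the variance of an average. Following Maurey's empirical method, we write the penalized part of the error as the mean of a random combination of a few dictionary elements. The second moment of this one random vector controls both the penalized and the unpenalized part. The consequences for Gaussian $\Phi$ follow as well: 1) recovery in the noiseless case, and 2) the rate $\sqrt{s\log p/n}$ in the noisy case.
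\end{abstract}

\section{Introduction}
Many signals become sparse only after a linear transformation. Suppose that we are given $\Phi\in\R^{n\times p}$, a nonzero matrix $D\in\R^{m\times p}$, and data $c=\Phi\theta^*+\epsilon$, where $D\theta^*$ has $s$ nonzero entries. The dictionary LASSO, also called the generalized or analysis LASSO, returns a solution $\hat\theta$ of
\begin{equation}\label{eq:lasso}
\min_\theta~\tfrac12\|\Phi\theta-c\|^2+\lambda\|D\theta\|_1 .
\end{equation}
Familiar choices of $D$ are
\begin{itemize}
\item the identity, which gives the ordinary LASSO;
\item the identity stacked on the first-difference matrix, which gives the fused LASSO;
\item the incidence matrix of a graph, which gives total variation regularization.
\end{itemize}
In the last example $D$ has a kernel, so part of the signal is not penalized at all.

The main theorem of \citet{LYY} is a deterministic bound on $\|\hat\theta-\theta^*\|$ that allows any $D$. This paper gives a short proof of it. We prove a bound that is simpler to state and at least as strong (Theorem~\ref{thm:main}), and obtain theirs (Theorem~\ref{thm:LYY}) by comparing constants. Neither proof relies on a cited result. We then derive their two guarantees for Gaussian measurements, using the standard estimate for the singular values of a Gaussian matrix.

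\subsection{Notations and Assumptions}
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. Let $r$ be the rank of $D$, let $q=p-r$, and let $D=U\Sigma V_\beta^T$ be a compact singular value decomposition. Put $Z=U\Sigma$ and $Z^+=\Sigma^{-1}U^T$, so that $Z^+Z=I$ and $\|Z\|=\|D\|$. The columns of $Z^+$ are $Z_1^+,\dots,Z_m^+$. With $\sigma_{\max}$ and $\sigma_{\min}$ the largest and smallest nonzero singular values of $D$, set
\[
\kappa=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad
\nu=\max\Big\{1,\ \sigma_{\max}\max_j\|Z_j^+\|\Big\}.
\]
Since $\|Z^+\|=1/\sigma_{\min}$, we have $1\le\nu\le\kappa$. The support of $D\theta^*$ is $T$, and $s=|T|$.

For an integer $k\ge1$, let $\cH(k)$ be the set of linear combinations of at most $k$ columns of $Z^+$. For a matrix $\Psi$ with $r$ columns, define
\[
\rho^+_\Psi(k)=\max_{0\ne v\in\cH(k)}\frac{\|\Psi v\|^2}{\|v\|^2},\qquad
\rho^-_\Psi(k)=\min_{0\ne v\in\cH(k)}\frac{\|\Psi v\|^2}{\|v\|^2}.
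\]
A Gaussian matrix is one with independent $\mathcal N(0,1)$ entries. Unless stated otherwise, $\Phi$ and $\epsilon$ are arbitrary and fixed. The solution of \eqref{eq:lasso} need not be unique, and our bounds hold for every solution. Results of \citet{LYY} are numbered as in the arXiv version.

\subsection{Related Work}
\citet{LYY} sort the entries of $D(\hat\theta-\theta^*)$ outside $T$ and cut them into blocks. They bound the sum of the tail blocks and its interaction with the head, and compare two different norms of the head. The unpenalized part requires a polarization inequality and a second pass over the blocks. Optimality is used twice, through function values and through subgradients. We know of no other proof of their theorem. Of these steps, we keep only the comparison of function values, which is the standard basic inequality for the LASSO \citep{BRT}. We also keep their change of variables.

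\citet{CENR} introduced the restricted isometry property adapted to a dictionary and treated the constrained form of \eqref{eq:lasso} for tight frames. \citet{LML} extended this to general frames, and \citet{LinLi} and \citet{TEBN} treated the penalized form for tight frames. In all of these results $D$ is injective.

\citet{TWD} allow any $D$, with Gaussian measurements and Gaussian noise. Their rate has the same form as that of Theorem~\ref{thm:noisy}, including the dependence on the column norms of the pseudoinverse. Their proof rests on a restricted eigenvalue inequality for Gaussian designs, so it does not address the deterministic theorem.

The sampling device we use is Maurey's empirical method \citep{Pisier}. \citet{RZ} showed that restricted eigenvalues can be controlled through sparse vectors. \citet[Lemma~5.1]{Oliveira} obtained such a transfer principle from a second moment computation; see also \citet[Lemma~2.7]{LM}. For $D=I$, Step~2 of our proof is their computation, and the observation that the upper bound is needed only on single columns is theirs as well. Our contribution is to sample the columns of $Z^+$ and to solve for the second moment of the sample, rather than for the norm of its mean. The unpenalized part then costs one application of Jensen's inequality.

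\subsection{Organization}
Section~\ref{sec:simp} eliminates the unpenalized variables. Section~\ref{sec:main} states the deterministic bounds and their Gaussian consequences. Section~\ref{sec:cond} compares $\nu$ with $\kappa$, and Section~\ref{sec:concl} concludes. Appendix~A proves the deterministic results and Appendix~B the Gaussian ones.

\section{Simplification}\label{sec:simp}
As in \citet{LYY}, complete $V_\beta$ to an orthogonal matrix $V=[V_\alpha,V_\beta]$ and put
\[
\alpha=V_\alpha^T\theta,\qquad \beta=V_\beta^T\theta,\qquad A=\Phi V_\alpha,\qquad B=\Phi V_\beta .
\]
Then $\Phi\theta=A\alpha+B\beta$ and $D\theta=Z\beta$. Assume that $A^TA$ is invertible, and define
\[
A^+=(A^TA)^{-1}A^T,\qquad P=I-AA^+,\qquad X=PB,\qquad \lambda_0=\|(Z^+)^TX^T\epsilon\|_\infty .
\]
If $q=0$, then $P=I$ and every term containing $A^+$ or $1/\sigma_{\min}(A^TA)$ is read as zero.

For fixed $\beta$, the unique best $\alpha$ in \eqref{eq:lasso} is $A^+(c-B\beta)$. Substituting it shows that $\hat\beta$ minimizes
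\[
f(\beta)=\tfrac12\|X(\beta-\beta^*)-P\epsilon\|^2+\lambda\|Z\beta\|_1 .
\]
Let $h=\hat\beta-\beta^*$. Since $P$ is an orthogonal projection with $PX=X$, the formula for $\hat\alpha$ and the inequality $f(\hat\beta)\le f(\beta^*)$ become
\begin{align}
\hat\alpha-\alpha^*&=A^+\epsilon-A^+Bh,\label{eq:free}\\
\tfrac12\|Xh\|^2&\le\epsilon^TXh+\lambda\big(\|Z\beta^*\|_1-\|Z\beta^*+Zh\|_1\big).\label{eq:opt}
\end{align}
These are the only properties of $\hat\theta$ that we use.

Finally, let $\bar\rho^+(k)$ and $\bar\rho^-(k)$ be the maximum and the minimum of
\[
\frac{\|Au+Bv\|^2}{\|u\|^2+\|v\|^2}\qquad\text{over nonzero }(u,v)\in\R^q\times\cH(k).
\]
In \citet{LYY}, our $\rho^\pm_\Psi(k)$ and $\bar\rho^\pm(k)$ are written $\rho^\pm_{\Psi,Z^+}(k)$ and $\bar\rho^\pm(p-r,k)$.

\section{Main Results}\label{sec:main}
We first state the bound in the form that the proof produces.

\begin{theorem}\label{thm:main}
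Let $A^TA$ be invertible, and let $\lambda>0$ satisfy $\lambda\ge2\lambda_0$. If $k\ge1$ is an integer with
\[
\Gamma:=\rho_X^-(k)-\frac{16\nu^2s}{k}\,\rho_X^+(1)>0,
\]
then
\begin{equation}\label{eq:main}
\|\hat\theta-\theta^*\|\le\frac{3\sigma_{\max}(1+\gamma)}{\Gamma}\,\sqrt s\,\lambda+\|A^+\epsilon\|,
\qquad\text{where }\gamma:=\|A^+\|\sqrt{\rho_B^+(k)} .
\end{equation}
\end{theorem}

The choice $k=s+l$ gives the theorem of Liu, Yuan, and Ye, with no change in its hypotheses or constants.

\begin{theorem}[{\citealp[Theorem~1]{LYY}}]\label{thm:LYY}
Let $A^TA$ be invertible, let $\lambda>2\lambda_0$, and let $l>9\kappa^2s$ be an integer. Put
\begin{align*}
W_{Xh,1}&=\rho_X^-(s+l), &
W_{Xh,2}&=\frac{6\sqrt{s/l}}{\sigma_{\min}}\,\rho_X^+(s+l),\\
W_{d,1}&=\frac{\bar\rho^+(s+l+q)-\bar\rho^-(s+l+q)}{2\sigma_{\min}(A^TA)}, &
W_{d,2}&=\frac{3\sqrt{s/l}}{\sigma_{\min}}\cdot\frac{\bar\rho^+(l+q)-\bar\rho^-(l+q)}{2\sigma_{\min}(A^TA)},\\
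W_\sigma&=\frac{\sigma_{\max}}{1-3\kappa\sqrt{s/l}}, &
W_h&=\frac{3\sqrt{s/l}}{\sigma_{\min}} .
\end{align*}
If $W_{Xh,1}-W_{Xh,2}W_\sigma>0$, then $\|\hat\theta-\theta^*\|\le W_\theta\sqrt s\,\lambda+\|A^+\epsilon\|$, where
\[
W_\theta=6\,\frac{(1+W_{d,1})W_\sigma+(W_h+W_{d,2})W_\sigma^2}{W_{Xh,1}-W_{Xh,2}W_\sigma}.
\]
\end{theorem}

The proof shows that the term $(W_h+W_{d,2})W_\sigma^2$, which comes from the tail blocks in the original argument, can be deleted.

For Gaussian measurements, a single event controls every quantity in Theorem~\ref{thm:main} that depends on $\Phi$ alone. The following assumption says that the kernel of $D$ is not too large and that $n$ is at least a constant times $\nu^2s\log(em/s)$. We have not optimized the constants.

\begin{assumption}\label{ass}
The matrix $\Phi$ is Gaussian, $s\ge1$, and $q\le\phi n$ for some $0\le\phi<1$. Moreover,
\[
n\ge16\eta^{-2}k\log(em/s),\qquad\text{where }\ \eta=\tfrac12\big(1-\sqrt\phi\big)\ \text{ and }\ k=\lceil128\eta^{-2}\nu^2s\rceil .
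\]
\end{assumption}

\begin{lemma}\label{lem:gauss}
Under Assumption~\ref{ass}, the event
\begin{equation}\label{eq:event}
\eta^2n\le\bar\rho^-(k)\le\bar\rho^+(k)\le4n
\end{equation}
has probability at least $1-2e^{-\eta^2n/16}$. On this event $A^TA$ is invertible, and for every $\epsilon$ and every $\lambda>0$ with $\lambda\ge2\lambda_0$,
\begin{equation}\label{eq:gauss}
\|\hat\theta-\theta^*\|\le\frac{15\sigma_{\max}}{\eta^3n}\,\sqrt s\,\lambda+\|A^+\epsilon\| .
\end{equation}
\end{lemma}

\subsection{Noiseless Case $\epsilon=0$}
Without noise $\lambda_0=0$, so $\lambda$ may be as small as we like.

\begin{theorem}\label{thm:noiseless}
Let Assumption~\ref{ass} hold and let $\epsilon=0$. With probability at least $1-2e^{-\eta^2n/16}$, the solutions of \eqref{eq:lasso} converge to $\theta^*$ as $\lambda\downarrow0$, and $\theta^*$ is the unique minimizer of $\|D\theta\|_1$ subject to $\Phi\theta=c$.
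\end{theorem}

Since $\nu\le\kappa$, a number of measurements of order $\kappa^2s\log(em/s)$ suffices when $q\le\phi n$. This is the noiseless guarantee of \citet[Section~3.1]{LYY}.

\subsection{Noisy Case $\epsilon\ne0$}
Now let $\epsilon$ be independent of $\Phi$, with independent entries satisfying $\E e^{t\epsilon_i}\le e^{\Delta^2t^2/2}$ for all real $t$. Centered sub-Gaussian variables satisfy this with $\Delta$ an absolute multiple of their sub-Gaussian norm.

\begin{theorem}\label{thm:noisy}
Let Assumption~\ref{ass} hold, let $C\ge2$, and put $\bar\lambda=4\Delta\nu\sqrt{n\log m}/\sigma_{\max}$. With probability at least $1-2/m-2/p-2e^{-\eta^2n/16}$, we have $\lambda_0\le\bar\lambda$, and every $\lambda>0$ with $2\lambda_0\le\lambda\le C\bar\lambda$ gives
\[
\|\hat\theta-\theta^*\|\le\frac{60C\Delta\nu}{\eta^3}\sqrt{\frac{s\log m}{n}}+\frac{2\Delta}{\eta}\sqrt{\frac{q\log p}{n}} .
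\]
\end{theorem}

This contains Theorem~3 of \citet{LYY}. There $\kappa$ is bounded, $q=O(s)$, $m$ is polynomial in $p$, and $\lambda=C\lambda_0$ with $C>2$.\footnote{We read the sample size condition printed there, $n=O(s\log p)$, as a lower bound on $n$, in line with the abstract and the proof of that paper. Positivity of $\lambda$ is implicit there in the requirement $\lambda>2\lambda_0$.} Once $n$ exceeds a large constant times $s\log p$, Assumption~\ref{ass} holds with $\phi=1/4$. The error is then $O(\sqrt{s\log p/n})$, and the failure probability is $O(1/p+1/m)$. In particular, the estimator is consistent when $s\log p=o(n)$.

\section{The Condition Number of $D$}\label{sec:cond}
Our proof samples one column of $Z^+$ at a time, so it involves $\nu$ in place of the condition number $\kappa$. We compare the two in two examples.

For the fused LASSO, $D^TD=I+Q^TQ$, where the first-difference matrix $Q$ has norm at most $2$. Hence $\nu\le\kappa\le\sqrt5$, and nothing is lost by using $\kappa$.

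Next let $D$ be the incidence matrix of a $K$-dimensional grid with equal sides and $p$ vertices, with $K\ge2$ fixed. Here $q=1$, $m\le Kp$, and $\sigma_{\max}\le2\sqrt K$, but $\kappa$ grows like $p^{1/K}$. The number $\max_j\|Z_j^+\|$ is the largest column norm of the pseudoinverse $V_\beta Z^+$ of $D$. \citet[Section~3]{HR} call it the inverse scaling factor, and show that it is $O(\sqrt{\log p})$ for $K=2$ and $O(1)$ for $K\ge3$. Theorem~\ref{thm:noisy} therefore gives the rates $\sqrt{s\log^2p/n}$ and $\sqrt{s\log p/n}$, respectively. For Gaussian noise these rates were obtained by \citet{TWD}.

\citet[Theorem~4]{LYY} also state an estimate of $\kappa$ for random graphs. It is a separate claim about $D$ alone, and we neither use nor reprove it.

\section{Conclusion and Future Work}\label{sec:concl}
The error bound of Liu, Yuan, and Ye follows from one comparison of objective values and one second moment computation, whatever the shape and rank of $D$. The same argument removes the tail terms from the constant and replaces $\kappa$ by $\nu\le\kappa$. It relies on the quadratic loss both to eliminate the free variables and to compute the variance. It would be interesting to find an equally short argument for other convex losses.

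\appendix
\section*{Appendix A. Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:LYY}}
The hypotheses describe $X$ and $B$ only on $\cH(k)$, and $h$ need not belong to that set. We therefore write $h$ as the mean of a random element $g$ of $\cH(k)$ and bound $\E\|g\|^2$. All expectations in this appendix refer to this auxiliary randomness, with $\Phi$, $\epsilon$, and $\hat\theta$ fixed.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $z=Zh$, so that $h=Z^+z=\sum_jz_jZ_j^+$. If $z=0$, then $h=0$ and \eqref{eq:free} gives the claim. Assume that $z\ne0$.

\emph{Step 1: the basic inequality.} We have $\epsilon^TXh=\epsilon^TXZ^+z\le\frac\lambda2\|z\|_1$. Since $Z\beta^*$ vanishes outside $T$, we also have $\|Z\beta^*\|_1-\|Z\beta^*+z\|_1\le\|z_T\|_1-\|z_{T^c}\|_1$. Thus \eqref{eq:opt} gives
\[
\|Xh\|^2+\lambda\|z_{T^c}\|_1\le3\lambda\|z_T\|_1 .
\]
As $\|z_T\|_1\le\sqrt s\,\|z\|\le\sqrt s\,\sigma_{\max}\|h\|$, it follows that
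\begin{equation}\label{eq:basic}
\|Xh\|^2\le3\lambda\sqrt s\,\sigma_{\max}\|h\|,\qquad \|z\|_1\le4\sqrt s\,\sigma_{\max}\|h\| .
\end{equation}

\emph{Step 2: sampling.} Let $\xi=\|z\|_1\operatorname{sign}(z_J)Z_J^+$, where the random index $J$ equals $j$ with probability $|z_j|/\|z\|_1$. Then $\E\xi=h$ and $\xi\in\cH(1)$, and $\|\xi\|\le4\nu\sqrt s\,\|h\|$ by \eqref{eq:basic}. Let $g$ be the average of $k$ independent copies of $\xi$, and put $R=(\E\|g\|^2)^{1/2}$. Then $g\in\cH(k)$ and $\E g=h$, so $R\ge\|h\|>0$ by Jensen's inequality. The formula for the variance of an average gives
\begin{align*}
\rho_X^-(k)R^2\le\E\|Xg\|^2
&=\|Xh\|^2+\frac{\E\|X\xi\|^2-\|Xh\|^2}{k}\\
&\le3\lambda\sqrt s\,\sigma_{\max}R+\frac{16\nu^2s}{k}\,\rho_X^+(1)R^2 .
\end{align*}
Hence $R\le3\sigma_{\max}\sqrt s\,\lambda/\Gamma$.

\emph{Step 3: the free part.} By Jensen's inequality again, $\|Bh\|^2\le\E\|Bg\|^2\le\rho_B^+(k)R^2$. So \eqref{eq:free} gives
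\[
\|\hat\theta-\theta^*\|\le\|h\|+\|A^+\|\|Bh\|+\|A^+\epsilon\|\le(1+\gamma)R+\|A^+\epsilon\| .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:LYY}]
Take $k=s+l$ and write $t=\kappa\sqrt{s/l}<1/3$. Then $W_\sigma\ge\sigma_{\max}$ and $16\nu^2s/k\le16t^2\le6t$. Therefore
\[
\Gamma\ge\rho_X^-(k)-6t\rho_X^+(k)\ge W_{Xh,1}-W_{Xh,2}W_\sigma>0,
\]
and Theorem~\ref{thm:main} applies. If $q=0$, then $\gamma=0$. Otherwise let $a=\sigma_{\min}(A^TA)=\|A^+\|^{-2}$ and $b=\rho_B^+(k)$. Setting $v=0$ or $u=0$ in the definition of $\bar\rho^\pm$ shows that $a\ge\bar\rho^-(k+q)$ and $b\le\bar\rho^+(k+q)$, so
\[
\gamma=\sqrt{\frac ba}\le1+\frac{b-a}{2a}\le1+W_{d,1}.
\]
In both cases $3\sigma_{\max}(1+\gamma)\le6(1+W_{d,1})W_\sigma$. Since $W_h,W_{d,2}\ge0$, the coefficient of $\sqrt s\,\lambda$ in \eqref{eq:main} is at most $W_\theta$.
\end{proof}

\section*{Appendix B. Proofs of Lemma~\ref{lem:gauss}, Theorem~\ref{thm:noiseless}, and Theorem~\ref{thm:noisy}}
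We use the usual union bound over subspaces, as do \citet{LYY}, together with the following fact \citep[Corollary~5.35]{Vershynin}. If $G$ is an $n\times d$ Gaussian matrix with $d\le n$, and $t\ge0$, then with probability at least $1-2e^{-t^2/2}$ all singular values of $G$ lie within $\sqrt d+t$ of $\sqrt n$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:gauss}]
Since $s\le\min\{k,m\}$, the set $\R^q\times\cH(k)$ is a union of at most $\binom{m}{\min\{k,m\}}\le(em/s)^k$ fixed subspaces, each of dimension $d\le q+k$. The restriction of $[A,B]=\Phi V$ to one of them, written in an orthonormal basis, is an $n\times d$ Gaussian matrix. Take $t=\eta\sqrt n/2$. Assumption~\ref{ass} gives $\sqrt k\le\eta\sqrt n/4$, so
\[
\sqrt d+t\le(\sqrt\phi+\eta)\sqrt n=(1-\eta)\sqrt n .
\]
Hence \eqref{eq:event} fails with probability at most $2(em/s)^ke^{-\eta^2n/8}\le2e^{-\eta^2n/16}$.

Suppose that \eqref{eq:event} holds. Apply it to the pairs $(u,0)$, $(0,v)$, and $(-A^+Bv,v)$, noting that $[A,B]$ maps the last one to $Xv$ and that $\|Xv\|\le\|Bv\|$. We find that $A^TA$ is invertible and
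\begin{equation}\label{eq:params}
\|A^+\|\le\frac1{\eta\sqrt n},\qquad \rho_X^+(1)\le\rho_B^+(k)\le4n,\qquad \rho_X^-(k)\ge\eta^2n .
\end{equation}
Thus $\Gamma\ge\eta^2n-64\nu^2sn/k\ge\eta^2n/2$. Also $1+\gamma\le1+2/\eta\le5/(2\eta)$, because $\eta\le1/2$. Substituting into \eqref{eq:main} gives \eqref{eq:gauss}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:noiseless}]
Work on the event \eqref{eq:event}. The first claim is immediate from \eqref{eq:gauss}. For the second, let $\hat\theta$ be any vector with $\Phi\hat\theta=c$ and $\|D\hat\theta\|_1\le\|D\theta^*\|_1$. Applying $A^+$ and $P$ to $A(\hat\alpha-\alpha^*)+Bh=0$ gives \eqref{eq:free} and $Xh=0$. So \eqref{eq:opt} holds for every $\lambda>0$. The proof of \eqref{eq:gauss} used no other property of $\hat\theta$, and letting $\lambda\downarrow0$ gives $\hat\theta=\theta^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:noisy}]
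Condition on a matrix $\Phi$ that satisfies \eqref{eq:event}. For each fixed $w\in\R^n$ and $t\ge0$, the Chernoff bound gives $\mathbb P(|w^T\epsilon|>t\Delta\|w\|)\le2e^{-t^2/2}$. By \eqref{eq:params}, the $m$ vectors $XZ_j^+$ have norm at most $2\nu\sqrt n/\sigma_{\max}$, and the $q\le p$ rows of $A^+$ have norm at most $1/(\eta\sqrt n)$. Use $t=2\sqrt{\log m}$ for the former and $t=2\sqrt{\log p}$ for the latter. Outside an event of probability at most $2/m+2/p$,
\[
\lambda_0\le\bar\lambda,\qquad
\|A^+\epsilon\|\le\sqrt q\,\|A^+\epsilon\|_\infty\le\frac{2\Delta}{\eta}\sqrt{\frac{q\log p}{n}} .
\]
Inserting the second bound and $\lambda\le C\bar\lambda$ into \eqref{eq:gauss} proves the theorem.
\end{proof}

\end{document}
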